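# Corner angles and spurious Nash equilibria in discretized elliptic control problems with a sign constraint on the state

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider generalized Nash equilibrium problems of tracking type for the Poisson equation on a convex polygon. The data are bounded, the box constrained controls act on regions that partition the domain, and the players share the state constraint $y\le 0$. We discretize by linear finite elements on quasi-uniform meshes with a uniform strong maximum principle, and ask whether all limits of discrete equilibria are equilibria. Suppose that no corner touches all control regions. Then the answer is positive for all data if and only if all angles exceed $\pi/2$. It is positive for all data without a source term if and only if all angles exceed $\pi/4$. In our counterexamples the continuous game has exactly one equilibrium, at which no constraint is active, whereas the discrete equilibria have a continuum of other weak limits. On a right isosceles triangle this happens with polynomial data and the standard uniform mesh.

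**Keywords:** generalized Nash equilibrium, optimal control problem, state constraint, finite elements, corner singularity, spurious solution

## 1. Introduction

If several agents control one distributed system and its state has to respect a common bound, each agent restricts the choices of the others. The result is a generalized Nash equilibrium problem (GNEP). Such problems typically have many solutions, which are computed after discretization. One therefore needs to know that a discrete equilibrium on a fine mesh is close to some equilibrium of the original problem.

For elliptic GNEPs with state constraints, Hintermüller and Surowiec (2013) prove existence under a uniform strict feasibility condition. Variational equilibria, in which all players have the same multiplier, are studied in Hintermüller, Surowiec and Kämmler (2015) and Dreves and Gwinner (2016). Bongarti and Hintermüller (2026) identify the lower semicontinuity of the feasible set maps as the central difficulty and develop an existence theory that avoids it. For the convergence of arbitrary discrete equilibria, the closest result known to us is Dreves (2016, Theorem 1). Its key hypothesis, called (H10), is a discrete form of this lower semicontinuity. It is remarked there, without proof, that (H10) can be verified for the numerical examples.

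The third of these examples is posed on the unit square with the constraint $y\le0$. Every state attains this bound on the Dirichlet boundary, so the usual Slater arguments do not apply. We ask whether the discretization can be trusted for such a constraint. In the setting of Section 2, the answer depends on the angles of the polygon.

- If all angles exceed $\pi/2$, then (H10) holds. It fails, already without a source term, if some control region stays away from a corner of angle at most $\pi/2$. In particular, it fails in the example just mentioned (Theorem 1).
- Limits of discrete equilibria are nevertheless equilibria if all angles exceed $\pi/4$ and the positive part of the source decays fast enough at the non-obtuse corners. This covers the same example (Theorem 2).
- Both the angle $\pi/4$ and the decay rate are sharp. If a player stays away from the critical corner, then for every mesh family considered here there are data with a continuum of spurious limits along a sequence of meshes (Theorem 3).

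The mechanism is as follows. Next to a corner of angle $\omega$, a distant player changes the discrete state only by $O(h^{\pi/\omega})$. A local error of this size can activate the constraint at one node, and by the maximum principle one active node prevents him from raising his control anywhere. A bounded source can cause local errors of order $h^2$. A bounded target acts through two Poisson equations and can cause errors of order $h^4$.

The special role of the right angle for the continuous Poisson problem is known. See Sweers (1997) on Hopf's lemma at corners, and Maeda and Suzuki (1989) and Aikawa (1994) on the integrability of positive superharmonic functions. Our estimates are finite element counterparts of such results. For discrete positivity and Harnack estimates on smooth domains, see Leykekhman and Pruitt (2017).

Section 2 introduces the game and the meshes, and Section 3 contains the corner estimates. We examine (H10) in Section 4 and prove convergence without it in Section 5. Spurious equilibria are constructed in Section 6, and Section 7 concludes.

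## 2. The game and its discretization

Let $\Omega\subset\mathbb R^2$ be a bounded open convex polygon and $d(x):=\operatorname{dist}(x,\partial\Omega)$. For a corner $a$ with interior angle $\omega_a$ we set
$$\lambda_a:=\pi/\omega_a>1,\qquad r_a(x):=|x-a|.$$
Let $B_1,\dots,B_N$, $N\ge2$, be disjoint nonempty open polygonal subsets whose closures cover $\bar\Omega$, with characteristic functions $\chi_\nu$. The *data* are functions $f,z^\nu\in L^\infty(\Omega)$ and constants $\alpha_\nu>0$ and $l_\nu<0<b_\nu$.

A control $u^\nu\in L^2(B_\nu)$ is *admissible* if $l_\nu\le u^\nu\le b_\nu$. We extend it by zero and identify $u=(u^\nu,u^{-\nu})$ with $\sum_\nu u^\nu$. Let $Sg\in H_0^1(\Omega)$ solve $-\Delta Sg=g$. Player $\nu$ solves
$$\min_{u^\nu\text{ admissible}}\ J^\nu(y,u^\nu):=\frac12\|y-z^\nu\|_2^2+\frac{\alpha_\nu}2\|u^\nu\|_2^2\quad s.t.\quad y=S(u+f)\le0\ \text{ in }\Omega. \tag{1}$$
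His feasible set is denoted by $X^\nu(u^{-\nu})$. An *equilibrium* is a $u$ for which every $u^\nu$ solves (1), given $u^{-\nu}$.

We fix a quasi-uniform family of triangulations with mesh size $h\to0$, in which each $\bar B_\nu$ is a union of triangles. The hat function of a vertex $x_j$ is $\varphi_j$. Interior vertices are called *nodes*, and their hat functions span $V_h$. Let $A$ be the stiffness matrix on $V_h$, $I_h$ the nodal interpolation, $R_h$ the Ritz projection, and $S_h:=R_hS$. Discrete controls are continuous and piecewise linear on $\bar B_\nu$. The discretized game is
$$\min_{u_h^\nu\text{ admissible}}\ J^\nu(y_h,u_h^\nu)\quad s.t.\quad y_h=S_h(u_h+f)\le0, \tag{2}$$
with feasible sets $X_h^\nu(u_h^{-\nu})$. This is the scheme of Dreves (2016, Section 6), except that we integrate the data exactly and cut off the control basis functions at $\partial B_\nu$. The hypothesis in question reads:

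- (H10) If $u_h^{-\nu}\rightharpoonup u^{-\nu}$ are admissible and $X_h^\nu(u_h^{-\nu})\ne\emptyset$, then every element of $X^\nu(u^{-\nu})$ is a strong $L^2$ limit of elements of $X_h^\nu(u_h^{-\nu})$. This is required for each $\nu$.

The strictly convex function
$$P(u):=\frac12\|S(u+f)\|_2^2+\sum_{\nu=1}^N\Big(\frac{\alpha_\nu}2\|u^\nu\|_2^2-\int z^\nu Su^\nu\Big)$$
differs from the cost of player $\nu$ by a term independent of $u^\nu$. Define $P_h$ likewise with $S_h$, and let $K_h$ be the set of admissible $u_h$ with $y_h\le0$. If $K_h\neq\emptyset$, the minimizer of $P_h$ on $K_h$ is therefore a discrete equilibrium.

Throughout the paper we make two assumptions on the meshes:

- (M1) $A_{ij}\le0$ for $i\ne j$.
- (M2) There are $\kappa,L>0$, independent of $h$, such that any two nodes $x_i,x_j$ are joined by a chain of at most $L(1+|x_i-x_j|/h)$ nodes in which consecutive nodes $x_k,x_l$ satisfy $A_{kl}\le-\kappa$.

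They hold, for example, for the standard uniform meshes of a square or a right isosceles triangle, where $A$ is the five point stencil, and for uniform refinements of an acute triangulation.

All discrete statements refer to sufficiently small $h$. The constants $c,C>0$ do not depend on $h$, and $\asymp$ denotes a two-sided bound with such constants. Note that $d\ge ch$ at every node.

We call $v_h\in V_h$ *harmonic* at $x_i$ if $(Av_h)_i=0$. By (M1), principal submatrices of $A$ have nonnegative inverses. This gives the *comparison principle*: if $Av_h\ge0$ on a set $I$ of nodes and $v_h\ge0$ at the adjacent nodes outside $I$, then $v_h\ge0$ on $I$. In particular, $S_h$ preserves order. Since $A_{ii}\le C$, (M2) yields
$$v_h(x_i)\ge c^{\,1+|x_i-x_j|/h}\,v_h(x_j)\qquad\text{if }Av_h\ge0. \tag{3}$$
Define the Green function $G_i\in V_h$ by $(AG_i)_j=\delta_{ij}$, so that $(S_hg)(x_i)=\int G_ig$. Then $G_i(x_i)\ge1/A_{ii}\ge c$. By (3), $G_i$ is positive at all nodes, and hence $G_i\ge c_h>0$ on $\{d>h\}$.

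We use two published estimates for convex polygons. First, by Rannacher and Scott (1982), every $v\in W^{1,\infty}(\Omega)\cap H_0^1(\Omega)$ satisfies
$$\|\nabla R_hv\|_\infty\le C\|\nabla v\|_\infty,\quad\text{and hence}\quad\|\nabla(v-R_hv)\|_\infty\le C\|\nabla(v-I_hv)\|_\infty. \tag{4}$$
Second, $S:L^p\to W^{2,p}$ is bounded for all $p>2$ sufficiently close to $2$, see Grisvard (1985, Chapter 4). Below, $p$ always denotes such an exponent. Thus $S:L^p\to C^1(\bar\Omega)$ is compact, and (4) gives
$$\|\nabla S_hg\|_\infty\le C\|g\|_p,\qquad S_hg_h\to Sg\ \text{ in }W^{1,\infty}\ \text{ if }g_h\rightharpoonup g\text{ in }L^p. \tag{5}$$
We also use $|v|\le\|\nabla v\|_\infty\, d$ for Lipschitz functions that vanish on $\partial\Omega$.

## 3. Finite element estimates near the corners

Fix a closed disc $D\subset\Omega$ and put
$$\phi:=S\chi_D,\qquad\phi_h:=S_h\chi_D .$$
These functions measure the influence of a player who acts far from the corners. By the strong maximum principle and comparison outside $D$,
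$$Sg\ge\delta\phi\ \text{ for some }\delta>0\qquad\text{if }0\le g\in L^\infty,\ g\neq0. \tag{6}$$
Choose $\rho_0\le1$ such that the sets $\Omega\cap\{r_a<8\rho_0\}$ are disjoint sectors that do not meet $D$. Let $\Omega_0:=\{x\in\Omega\mid r_a(x)\ge\rho_0\text{ for all }a\}$.

**Lemma 1** *At all nodes we have $\phi_h\asymp d\prod_a r_a^{\lambda_a-1}$.*

**Proof** On $\Omega_0$ we have $\phi\asymp d$ by Hopf's lemma, and $|\phi_h-\phi|\le o(1)\,d$ by (5). This proves the assertion there.

Now fix a corner and drop the index $a$. In polar coordinates the function $s:=r^\lambda\sin(\lambda\theta)$ is harmonic, and $s\asymp r^{\lambda-1}d$ for $r\le4\rho_0$. For $h\le\rho\le\rho_0$, let $\mathcal N(\rho)$ be the set of nodes with $\rho\le r<2\rho$. Denote the minimum and the maximum of $\phi_h/s$ on this set by $m(\rho)$ and $M(\rho)$.

Take a smooth $\eta$ with $\eta=1$ on $[0,3]$ and $\eta=0$ on $[4,\infty)$, and set $v:=\eta(r/\rho)s$. The gradient of $v$ is Hölder continuous with exponent $\tau:=\min\{1,\lambda-1\}$. Scaling and (4) give
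$$\|\nabla(v-R_hv)\|_\infty\le C(h/\rho)^\tau\rho^{\lambda-1}.$$
Consequently,
$$|R_hv-s|\le\varepsilon_\rho s\quad\text{on }\mathcal N(\rho)\cup\mathcal N(\rho/2),\qquad\varepsilon_\rho:=C(h/\rho)^\tau .$$
Choose $K$ so large that, for $\rho\ge Kh$, both sets are nonempty and $\varepsilon_\rho\le1/2$. On $\mathcal N(\rho)$ we then have
$$\frac{m(\rho)}{1+\varepsilon_\rho}R_hv\le\phi_h\le\frac{M(\rho)}{1-\varepsilon_\rho}R_hv .$$
Both $R_hv$ and $\phi_h$ are harmonic at the nodes with $r<\rho$, so the comparison principle extends these inequalities to those nodes. Therefore
$$m(\rho/2)\ge\frac{1-\varepsilon_\rho}{1+\varepsilon_\rho}m(\rho),\qquad M(\rho/2)\le\frac{1+\varepsilon_\rho}{1-\varepsilon_\rho}M(\rho).$$
We iterate over $\rho=2^{-j}\rho_0\ge Kh$. The sum of the $\varepsilon_\rho$ is bounded independently of $h$, and hence $\phi_h\asymp s$ on all these sets $\mathcal N(\rho)$.

Each remaining node lies within distance $Ch$ of a node of the last set, and $s\asymp h^\lambda$ at both. Applying (3) in both directions completes the proof. □

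**Lemma 2** *Let $a$ be a corner and $0<\rho\le\rho_0$. Assume that $v_h\in V_h$ is harmonic at the nodes with $r_a<\rho$, or that $v_h=S_hg$ with $g=0$ on $\{r_a<\rho\}$. Then*
$$|v_h|\le C\rho^{1-\lambda_a}\|\nabla v_h\|_\infty\,\phi_h\qquad\text{at all nodes with }r_a\le\rho_0,$$
*where $C$ is independent of $\rho$.*

**Proof** Consider the first case. At the nodes with $\rho\le r_a\le2\rho_0$, the inequality follows from $|v_h|\le\|\nabla v_h\|_\infty d$ and Lemma 1. The comparison principle extends it to $r_a<\rho$.

For a node $x_j$ we have $h\le Cr_a(x_j)$, so $r_a\le Cr_a(x_j)$ on the support of $\varphi_j$. Hence the second case reduces to the first with $c\rho$ in place of $\rho$. □

At the nodes in $\Omega_0$ the corresponding bound needs no hypothesis. Thus, if the assumption of Lemma 2 holds at every corner with a fixed $\rho$, then
$$|v_h|\le C_\rho\|\nabla v_h\|_\infty\,\phi_h\quad\text{in }\Omega. \tag{7}$$
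Together with (4), this gives
$$|R_h\zeta-I_h\zeta|\le o(1)\,\phi_h\qquad\text{for each }\zeta\in C_c^\infty(\Omega). \tag{8}$$

**Lemma 3** *Let $a$ be a corner, $\gamma\ge0$, $0\le\gamma'<\gamma+2$ and $\gamma'\le\lambda_a$. If $|g|\le(r_a+h)^\gamma$ in $\Omega$, then $|S_hg|\le C(r_a+h)^{\gamma'}$ in $\Omega$.*

**Proof** It suffices to consider a node $x$ with $r:=r_a(x)\le\rho_0$. Choose $p$ such that $\tau:=\gamma+1+2/p-\gamma'>0$. We split $g$ into its parts on $\{r_a<r\}$ and on the sets $\{\rho\le r_a<2\rho\}$, where $\rho=2^jr$, $j\geq0$.

By (5), the first part contributes at most $Cr^{\gamma+2/p}d(x)\le Cr^{\gamma'}$ to $|S_hg(x)|$. By Lemmas 1 and 2, the latter applied with radius $\min\{\rho,\rho_0\}$, the part with radius $\rho$ contributes at most
$$C\rho^{1-\lambda_a}\rho^{\gamma+2/p}r^{\lambda_a}\le C\rho^\tau r^{\gamma'}.$$
The sum of $\rho^\tau$ over the relevant radii is bounded. □

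By (5), Lemma 3 and the bound (7) for $v_h=S_hg$ carry over to $S$ in the limit $h\to0$.

## 4. The approximation of the feasible sets

By a *weight* we mean a function
$$w=C_0\prod_a r_a^{\gamma_a},\qquad C_0>0,\quad\gamma_a\ge0,\quad\gamma_a>\lambda_a-2 .$$
A sequence $\{g_h\}$ that is bounded in $L^\infty$ is called *dominated* if there is a weight $w$ with
$$\int g_h\varphi_j\le\int w\varphi_j\qquad\text{for all nodes }x_j\text{ and all }h .$$
This condition is one-sided. If all angles are obtuse, it holds for every bounded sequence, since positive constants are then weights. The next lemma replaces the usual Slater argument.

**Lemma 4** *Let $\{g_h\}$ be dominated, let $g_h\rightharpoonup g$ in $L^2$, and let $Sg\le-\delta\phi$ for some $\delta>0$. Then $S_hg_h<0$ at all nodes for all sufficiently small $h$.*

**Proof** Otherwise there are, along a subsequence, nodes $x_h$ with $S_hg_h(x_h)\ge0$. Let $k_h$ be the Green function of $x_h$ divided by $\phi_h(x_h)$. Then
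$$k_h\ge0,\qquad\int_Dk_h=1,\qquad\int g_hk_h\ge0. \tag{9}$$

We first show that $\{wk_h\}$ is uniformly integrable. Let $E\subseteq\Omega$ be measurable, and let $E':=E\cap\{\rho\le r_a<2\rho\}$ with $\rho=2^{-j}\rho_0$, $j\ge1$. We apply Lemma 2 with radius $\rho$ at $a$ and with radius $\rho_0$ at the other corners. For $0<\tau<1/p$ this gives
$$\int_{E'}wk_h=\frac{S_h(w\chi_{E'})(x_h)}{\phi_h(x_h)}\le C\rho^{1-\lambda_a+\gamma_a}|E'|^{1/p}\le C\rho^{1-\lambda_a+\gamma_a+2/p-2\tau}|E|^\tau .$$
Since $\gamma_a>\lambda_a-2$, the exponent of $\rho$ is positive for $p$ near $2$ and small $\tau$. We sum over $j$ and $a$, and use (7) for $E\cap\Omega_0$. The result is $\int_Ewk_h\le C|E|^\tau$. By the Dunford–Pettis theorem we may therefore assume that $wk_h\rightharpoonup wk$ in $L^1(\Omega)$, where $k\ge0$ and $\int_Dk=1$.

Next, for $0\le\zeta\in C_c^\infty(\Omega)$ we obtain from (8)
$$\int k\,(-\Delta\zeta)=\lim_{h\to0}\frac{R_h\zeta(x_h)}{\phi_h(x_h)}\ge0 .$$
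So $k$ has a superharmonic representative. The functions $k^{(n)}:=\min\{k,n\phi\}$ are nonnegative and superharmonic, tend to zero at $\partial\Omega$, and increase to $k$. By the Riesz decomposition theorem, such a function is the Green potential of a nonnegative measure $\mu_n$, see Armitage and Gardiner (2001, Chapter 4). Fubini's theorem yields
$$\int gk^{(n)}=\int Sg\,d\mu_n\le-\delta\int\phi\,d\mu_n=-\delta\int_Dk^{(n)} .$$
Testing the domination inequality with $I_h\zeta$, $\zeta\geq0$, shows that $g\le w$ almost everywhere. Hence monotone convergence gives
$$\int(w-g)k\ge\int wk+\delta. \tag{10}$$

Finally, let $\eta$ be a smooth function with $0\le\eta\le1$ that vanishes near the corners. Domination implies
$$\int(w-g_h)k_h\ge\int(w-g_h)I_h(\eta k_h).$$
The difference $I_h(\eta k_h)-\eta k_h$ vanishes near the corners and is bounded in modulus by $Chk_h$. So it tends to zero in $L^1$. Moreover, by (5) and (7),
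$$\int\eta(g_h-g)k_h=\frac{S_h(\eta(g_h-g))(x_h)}{\phi_h(x_h)}\to0 .$$
It follows that $\liminf\int(w-g_h)k_h\ge\int\eta(w-g)k$. Letting $\eta$ increase to $1$ and using (10), we get $\limsup\int g_hk_h\le-\delta$. This contradicts (9). □

For $v\in L^2(B_\nu)$, let $Q_hv$ be the discrete control with vertex values $\int_{B_\nu}v\varphi_j/\int_{B_\nu}\varphi_j$. This standard quasi-interpolation preserves admissibility, and $Q_hv\to v$ in $L^2$.

**Proposition 1** *The conclusion of (H10) holds for every sequence as in (H10) for which $f+\sum_{\mu\ne\nu}u_h^\mu$ is dominated.*

**Proof** Let $v\in X^\nu(u^{-\nu})$. Since $S_h$ preserves order, the nonempty set $X_h^\nu(u_h^{-\nu})$ contains the constant control $l_\nu$. This settles the case $v=l_\nu$.

Otherwise, for $0<\varepsilon<1$, let $v_\varepsilon$ be the control that equals $l_\nu$ within distance $\varepsilon$ of the corners and $(1-\varepsilon)v+\varepsilon l_\nu$ elsewhere in $B_\nu$. Then $v-v_\varepsilon$ is nonnegative and nonzero. By (6), the state of $(v_\varepsilon,u^{-\nu})$ is at most $-\delta\phi$ for some $\delta>0$.

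For small $h$, the function $Q_hv_\varepsilon$ is nonpositive in a fixed neighborhood of the corners. Hence $Q_hv_\varepsilon+f+\sum_{\mu\ne\nu}u_h^\mu$ is dominated, and Lemma 4 gives $Q_hv_\varepsilon\in X_h^\nu(u_h^{-\nu})$ for small $h$. Since $v_\varepsilon\to v$ in $L^2$, a diagonal sequence has the required properties. □

**Theorem 1**

*(a) If all angles of $\Omega$ exceed $\pi/2$, then (H10) holds for all data.*

*(b) Let $a\notin\bar B_1$ be a corner with $\omega_a\le\pi/2$, and let $f=0$. Then (H10) fails for player 1, even along a sequence $u_h^{-1}$ of constant controls that tend to zero.*

**Proof** Part (a) follows from Proposition 1. For (b), let $\chi':=1-\chi_1$ and $\lambda:=\lambda_a\ge2$, and define
$$t_h:=\min_{x_i\text{ node}}\frac{|l_1|\,S_h\chi_1(x_i)}{S_h\chi'(x_i)}>0 .$$
We claim that $t_h\to0$. If not, passing to the limit along a subsequence and using Lemma 3 gives $0\le S\chi'\le CS\chi_1\le Cr_a^\lambda$. Near $a$ we have $\chi'=1$. So the function $m(r):=\int_0^{\omega_a}(S\chi')(r,\theta)\sin(\lambda\theta)\,d\theta$ satisfies
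$$-m''-\frac{m'}r+\frac{\lambda^2m}{r^2}=\frac2\lambda$$
for small $r$. Up to multiples of $r^{\lambda}$ and $r^{-\lambda}$, it equals $2r^2/(\lambda(\lambda^2-4))$ if $\lambda>2$, and $-\frac14r^2\log r$ if $\lambda=2$. In neither case is $m=O(r^\lambda)$, which proves the claim.

Now let all players $\nu\ne1$ use the constant control $t_h$, which is admissible for small $h$. Then $l_1\in X_h^1(u_h^{-1})$, and the corresponding state vanishes at some node $x_i$. Every $v_h\in X_h^1(u_h^{-1})$ therefore satisfies
$$\int_{B_1}G_i(v_h-l_1)\le0 .$$
This forces $v_h=l_1$ on $B_1\cap\{d>h\}$. Hence $l_1$ is the only possible limit of feasible discrete controls, although $0\in X^1(0)$. □

Part (b) applies to Example 3 of Dreves (2016), where $\Omega=(0,1)^2$, $f=0$ and $B_1$ is the lower half of the square. The proof also works if the control basis functions are not cut off. One only replaces $\chi_1$ and $\chi'$ by the corresponding sums of hat functions.

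## 5. Convergence of the discrete equilibria

In the last proof the other players keep their controls positive right up to the corner. In an equilibrium, the positive part of the controls has to decay there. We use this to obtain convergence without (H10).

**Theorem 2** *Let all angles of $\Omega$ exceed $\pi/4$. At every corner with $\omega_a\le\pi/2$, assume that*
$$f\le Cr_a^{\gamma_a}\ \text{ near }a\qquad\text{for some }\gamma_a>\lambda_a-2. \tag{11}$$
*Then every sequence of equilibria of (2) with $h\to0$ has a weakly convergent subsequence. Along each such subsequence the controls converge strongly in $L^2$ to an equilibrium of (1), and the states converge in $W^{1,\infty}$.*

**Proof** Since $\lambda_a<4$, we may assume $\gamma_a<2$ at the non-obtuse corners. At the other corners we set $\gamma_a:=0$. Then $w:=\prod_ar_a^{\gamma_a}$ is a weight, and $f\le Cw$.

We show that the equilibrium controls are dominated by a multiple of $w$. Fix $\nu$ and let $e_h:=S_h(z^\nu-y_h)/\alpha_\nu$. The gradient of the cost of player $\nu$ is $\alpha_\nu(u_h^\nu-e_h)$ on $B_\nu$. As $z^\nu-y_h$ is uniformly bounded, Lemma 3 gives
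$$|e_h|\le C(r_a+h)^{\gamma_a}\qquad\text{for every corner }a. \tag{12}$$
For a vertex $x_j\in\bar B_\nu$, set $u_j:=u_h^\nu(x_j)$ and $m_j:=\int_{B_\nu}\varphi_j$, and let $\eta_j$ be the maximum of $|e_h|$ on the support of $\varphi_j$. The element mass matrices show that
$$L_j:=\int u_h^\nu\varphi_j=\tfrac12m_j(u_j+\bar u_j),$$
where $\bar u_j$ is a convex combination of the values at the adjacent vertices in $\bar B_\nu$.

If $u_j>l_\nu$, the player can decrease $u_j$ without losing feasibility. Optimality then gives $L_j\le m_j\eta_j$, and hence $u_j\le2\eta_j-l_\nu$. The last inequality also holds if $u_j=l_\nu$, so it holds at all vertices. If $u_j=l_\nu$, we apply it to the adjacent vertices $x_i$ and get $L_j\le m_j\max_i\eta_i$. In both cases (12) yields, for every node $x_j\in\bar B_\nu$,
$$L_j\le m_j\max_{|x-x_j|\le2h}|e_h(x)|\le Ch^2w(x_j)\le C\int w\varphi_j .$$
Thus Proposition 1 applies to every player along any weakly convergent sequence of equilibria.

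The controls are bounded, so let $u_h\rightharpoonup u$ along a subsequence. By (5), $y_h\to y=S(u+f)$ in $W^{1,\infty}$, and $u$ is feasible. Given $v\in X^\nu(u^{-\nu})$, choose $v_h\in X_h^\nu(u_h^{-\nu})$ with $v_h\to v$. Denote the corresponding states by $\tilde y_h$ and $\tilde y$. Then
$$J^\nu(y,u^\nu)\le\liminf J^\nu(y_h,u_h^\nu)\le\limsup J^\nu(y_h,u_h^\nu)\le\lim J^\nu(\tilde y_h,v_h)=J^\nu(\tilde y,v).$$
So $u$ is an equilibrium. The choice $v=u^\nu$ shows that $\|u_h^\nu\|_2\to\|u^\nu\|_2$, which gives strong convergence. □

The proof is unchanged if the targets are replaced by uniformly bounded approximations that converge in $L^2$. On a rectangle, (11) holds for every Hölder continuous $f$ that is nonpositive at the four corners. In particular, Theorem 2 covers Example 3 of Dreves (2016), discretized as in (2).

## 6. Spurious equilibria

In this section $a$ is a corner with $\omega_a\le\pi/2$ and $a\notin\bar B_1$. We write
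$$r:=r_a,\qquad\lambda:=\lambda_a\ge2,\qquad\beta:=\min\{\lambda,4\},$$
and we denote the mean value of $u^1$ over $B_1$ by $\langle u^1\rangle$.

**Definition 1** *A game has a* continuum of spurious limits *along a sequence $h\to0$ if the following two statements hold.*

*(i) Problem (1) has exactly one equilibrium $u_*$. Its controls lie strictly between their bounds, and its state is negative in $\Omega$.*

*(ii) For every $t\in(l_1,\langle u_*^1\rangle)$ and all sufficiently small $h$ in the sequence, (2) has an equilibrium with $\langle u_h^1\rangle=t$.*

Mean values are preserved under weak convergence. Hence no weak accumulation point of the equilibria in (ii) is an equilibrium of (1), and different values of $t$ give different accumulation points.

We first show that a sign error of order $h^\beta$ at a single node produces this situation.

**Proposition 2** *Let $f,q,z_0\in L^\infty(\Omega)$ satisfy the following conditions:*

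- *(S1) $|f|\le1$, and $f\le0$ near every corner that belongs to $\bar B_1$;*
- *(S2) $|Sq|\le1/4$ in $\Omega$, $Sq=0$ on $B_1$, and $-Cr^{3/2}\le z_0\le-3S1$ in $\Omega$;*
- *(S3) $S(f+Sq)\le0$ in $\Omega$;*
- *(S4) along a sequence $h\to0$ there are nodes $x_h$ with $r(x_h)\le Ch$ and $S_h(f+S_hq)(x_h)\ge ch^\beta$.*

*Set $b_1=-l_1=\varepsilon$ and $b_\nu=-l_\nu=1$ for $\nu\ne1$. For all $\nu$, set $\alpha_\nu=\alpha$ and $z^\nu=z:=z_0+\alpha q$. If $\varepsilon>0$ is sufficiently small and $\alpha$ is sufficiently large, depending on $\varepsilon$, then the game has a continuum of spurious limits along this sequence.*

**Proof** Let $\varepsilon\le1/2$. All admissible controls satisfy $|u+f|\le2$, and hence $y-z_0\ge S1$. For such controls define
$$e:=\frac{S(z-y)}\alpha=Sq-\frac{S(y-z_0)}\alpha,\qquad e_h:=S_hq-\frac{S_h(y_h-z_0)}\alpha .$$
The gradients of $P$ and $P_h$ are $\alpha(u-e)$ and $\alpha(u_h-e_h)$. The functions $S(y-z_0)$ and $S_h(y_h-z_0)$ are bounded by a constant $M$ that is independent of $\varepsilon$, $\alpha$, $h$ and the controls. We take $\alpha>M/\varepsilon$. Then $l_\nu<e<b_\nu$ on each $B_\nu$, and $|e_h|\le1$ for small $h$.

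*Step 1: the continuous game.* Let $u$ be an equilibrium, or the minimizer of $P$ over all admissible controls. In both cases a control may be lowered wherever it exceeds its lower bound. So optimality gives $u\le e$ almost everywhere. Since $e\le Sq-S^21/\alpha$, (S3) and (6) imply
$$y\le S(f+Sq)-S^31/\alpha\le-\delta\phi \tag{13}$$
for some $\delta>0$. In particular, the minimizer $u_*$ of $P$ is feasible, and therefore an equilibrium.

Now let $u$ be any equilibrium. Let $\zeta$ be the restriction of $e-u$ to a part of $B_\nu$ that has positive distance from the corners. By (7) we have $|S\zeta|\le C\phi$. So (13) shows that $u+\tau\zeta$ is feasible for small $\tau>0$. The derivative of the cost of player $\nu$ in this direction is $-\alpha\|\zeta\|_2^2$, whence $\zeta=0$. Thus $u=e$, the gradient of $P$ vanishes at $u$, and $u=u_*$. This proves (i).

*Step 2: the minimizers of $P_h$.* Replace $u_*$ by the lower bounds within distance $\rho$ of the corners, and apply $Q_h$ to each component. For small fixed $\rho$, the sum of this control and $f$ is nonpositive near the corners by (S1), and hence dominated. By (13) and Lemma 4, the control belongs to $K_h$ for small $h$. Letting $\rho\to0$, we obtain
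$$\limsup_{h\to0}\ \min_{K_h}P_h\le P(u_*).$$
By weak lower semicontinuity and the uniqueness of $u_*$, the minimizers of $P_h$ on $K_h$ converge weakly to $u_*$.

*Step 3: the discrete state constraint cannot be ignored.* Let $u_h$ be admissible, and suppose that each $u_h^\nu$, $\nu\ne1$, minimizes the cost of player $\nu$ over all his admissible controls. Since $e_h|_{B_\nu}$ is admissible, the optimality condition gives $u_h^\nu=e_h$ on $B_\nu$. Hence
$$u_h-S_hq=\chi_1(u_h^1-S_hq)-(1-\chi_1)S_h(y_h-z_0)/\alpha .$$
By (S2) and (5), the first term is bounded in modulus by $2\varepsilon\chi_1$ for small $h$, and $\chi_1$ vanishes near $a$. For the second term, (S2) and two applications of Lemma 3 give
$$|y_h-z_0|\le C(r+h)^{3/2},\qquad|S_h(y_h-z_0)|\le C(r+h)^{\min\{\lambda,3\}} .$$
A third application yields
$$|S_h(u_h-S_hq)|\le C(\varepsilon+1/\alpha)(r+h)^\beta,$$
with $C$ independent of $\varepsilon$ and $\alpha$. If $\varepsilon+1/\alpha$ is small enough, (S4) now implies $y_h(x_h)>0$. So $u_h\notin K_h$.

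*Step 4: equilibria with a prescribed mean.* We charge player 1 an additional price, as in the parametrization of Nabetani, Tseng and Fukushima (2011). Let $\Sigma$ be the simplex of probability vectors on the nodes. For $\sigma\in\Sigma$ and $m\ge0$, let $u_h(\sigma,m)$ minimize
$$P_h(u_h)+m\sum_i\sigma_i(S_hu_h^1)(x_i) \tag{14}$$
on $K_h$. This minimizer is unique and depends continuously on $(\sigma,m)$.

Fix $t\in(l_1,\langle u_*^1\rangle)$. For $m=0$ and small $h$, Step 2 gives $\langle u_h^1\rangle>t$. For $m>0$, comparison with $(l_1,u_h^{-1})\in K_h$ gives
$$m\sum_i\sigma_i\int_{B_1}G_i(u_h^1-l_1)\le C .$$
Since $G_i\ge c_h$ on $\{d>h\}$, it follows that $\langle u_h^1\rangle\le l_1+Ch+C/(mc_h)$. So, for small $h$, there is an $m_h>0$ such that $\langle u_h^1(\sigma,m_h)\rangle<t$ for all $\sigma$.

To $(\sigma,m)\in\Sigma\times[0,m_h]$ we assign the set of maximizers of
$$(\sigma',m')\mapsto\sum_i\sigma_i'\,y_h(x_i)+m'\big(\langle u_h^1\rangle-t\big)$$
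on $\Sigma\times[0,m_h]$, where $u_h=u_h(\sigma,m)$ and $y_h$ is its state. Kakutani's theorem provides a fixed point. The inequalities above exclude $m=0$ and $m=m_h$, so $\langle u_h^1\rangle=t$.

If $y_h$ were negative at all nodes, then by convexity $u_h$ would minimize (14) over all admissible controls. This is impossible by Step 3. Hence $\max_iy_h(x_i)=0$, and $\sigma$ is supported on nodes where $y_h$ vanishes. A feasible deviation of player 1 cannot increase $S_hu_h^1$ at these nodes, and deviations of the other players do not change it. Therefore no feasible unilateral deviation increases the second term of (14), and so none decreases $P_h$. Thus $u_h$ is an equilibrium, which proves (ii). □

The assumptions of Proposition 2 can be met on every mesh family satisfying the conditions of Section 2.

**Theorem 3** *Let $a\notin\bar B_1$ be a corner with $\omega_a\le\pi/2$. There are data, depending on the mesh family and with one bounded target common to all players, for which the game has a continuum of spurious limits along some sequence $h\to0$. The source can be chosen as follows.*

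*(a) If $\omega_a>\pi/4$, then $|f|\le r_a^{\lambda_a-2}$, and $f$ vanishes outside an arbitrarily small neighborhood of $a$.*

*(b) If $\omega_a\le\pi/4$, then $f=0$.*

**Proof** Set $T_h\zeta:=S_h(-\Delta\zeta)$ in case (a) and $T_h\zeta:=S_h^2\Delta^2\zeta$ in case (b). For each small $h$, choose a node $x_h$ with $d(x_h)\ge3h$ and $r(x_h)\le Ch$, and let $G$ be its Green function. We first construct a smooth $\zeta_h$, supported within distance $2h$ of $x_h$, such that
$$\zeta_h\le0,\qquad|D^j\zeta_h|\le Ch^{\beta-j}\quad(0\le j\le4),\qquad T_h\zeta_h(x_h)\ge2c_0h^\beta \tag{15}$$
with a fixed $c_0>0$.

For $\xi\in V_h$, the distribution $\Delta\xi$ is a measure with a constant density $j_E(\xi)$ on each interior edge $E$, and
$$(A\xi)_i=-\frac12\sum_{E\ni x_i}j_E(\xi)\,|E| . \tag{16}$$
For an edge $E$ with an interior endpoint, let $\vartheta_E\ge0$ be a rescaled copy of a fixed smooth bump that equals $1$ at the midpoint of $E$. Its support is a disc of radius $ch$ that meets no other edge. Then $\int_E\vartheta_E\asymp h$.

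In case (a), (16) at $x_h$ gives an edge $E'\ni x_h$ with $j_{E'}(G)|E'|\le-c$. The other endpoint of $E'$ is a node at which $G$ is harmonic. By (16) again, an edge $E$ at that node satisfies $j_E(G)\ge c/h$. For $\zeta_h:=-h^\beta\vartheta_E$ we get
$$T_h\zeta_h(x_h)=-\int G\,\Delta\zeta_h=-j_E(G)\int_E\zeta_h\ge ch^\beta .$$

In case (b) we have $\beta=4$. Let $\xi:=S_hG$. Since $G\ge0$ and $G(x_h)\ge c$, the component of $A\xi$ at $x_h$ is at least $ch^2$. So some edge $E\ni x_h$ satisfies $j_E(\xi)\le-ch$. Let $n$ be the signed distance from the line through $E$, and set $\zeta_h:=-h^2n^2\vartheta_E$. Then $\Delta\zeta_h=-2h^2\vartheta_E$ on $E$. By the symmetry of $S_h$,
$$T_h\zeta_h(x_h)=\int\xi\,\Delta^2\zeta_h=j_E(\xi)\int_E\Delta\zeta_h\ge ch^4 .$$
This proves (15) in both cases.

Next we show that bumps of very different sizes do not interfere. For fixed $V\in C_c^\infty(\Omega)$, (8) and Lemma 1 give
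$$|R_hV-V|\le o(1)(r+h)^\lambda\quad\text{in }\Omega .$$
In case (a) we have $T_hV=R_hV$. In case (b) we have $T_hV=R_hV+S_h(R_hW-W)$ with $W:=-\Delta V$, and Lemma 3 applies to the last term. Thus $T_hV(x_h)=o(h^\beta)$ in both cases.

On the other hand, $T_h\zeta_{h'}(x_h)\to0$ for fixed $h$ as $h'\to0$. Indeed, $\Delta\zeta_{h'}$ in case (a), and $\Delta^2\zeta_{h'}$ in case (b), are bounded and have shrinking supports.

We can therefore choose $h_1>h_2>\dots\to0$ inductively such that the $\zeta_{h_k}$ have disjoint supports in a prescribed small neighborhood of $a$, and
$$\Big|\sum_{i<k}T_{h_k}\zeta_{h_i}(x_{h_k})\Big|\le\frac{c_0}2h_k^\beta,\qquad|T_{h_i}\zeta_{h_k}(x_{h_i})|\le2^{-k}c_0h_i^\beta\quad(i<k).$$
Set $v:=\theta\sum_k\zeta_{h_k}$ with a constant $\theta>0$. The series converges in $H^2$ in case (a) and in $H^4$ in case (b). We have $v\le0$ and $T_{h_k}v(x_{h_k})\ge\theta c_0h_k^\beta$. Since $r\asymp h_k$ on the support of $\zeta_{h_k}$, a small $\theta$ also ensures $|\Delta v|\le\frac14\min\{1,r^{\beta-2}\}$.

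Take $(f,q):=(-\Delta v,0)$ in case (a) and $(f,q):=(0,\Delta^2v)$ in case (b). In both cases $S(f+Sq)=v$ and $S_h(f+S_hq)=T_hv$. The choice $z_0:=-3S1$ is allowed by Lemma 3. Hence (S1)–(S4) hold, and Proposition 2 completes the proof. □

Thus (11) cannot be weakened to $\gamma_a=\lambda_a-2$, and the angle $\pi/4$ cannot be admitted in Theorem 2. Combining the two theorems gives the following characterization.

**Corollary 1** *Assume that no corner belongs to all the sets $\bar B_\nu$. Consider the property that every weak accumulation point of equilibria of (2), as $h\to0$, is an equilibrium of (1).*

*(a) It holds for all data if and only if all angles of $\Omega$ exceed $\pi/2$.*

*(b) It holds for all data with $f=0$ if and only if all angles of $\Omega$ exceed $\pi/4$.*

No triangle or quadrilateral satisfies the condition in (a).

The data in Theorem 3 are adapted to the meshes. The following example shows that the effect also occurs for polynomial data and all sufficiently fine uniform meshes.

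**Example 1** Let $\Omega=\{0<x_2<x_1<1\}$ and $a=0$, so that $\lambda=\beta=4$. Here $x_1,x_2$ denote the coordinates. Take $N=2$, $B_1=(\frac12,\frac34)\times(0,\frac14)$ and $B_2=\Omega\setminus\bar B_1$. We use the uniform mesh whose diagonals are parallel to $(1,1)$, and $h=1/(4n)$, $n\in\mathbb N$, now denotes its grid spacing. Define
$$v:=-x_2(x_1-x_2)(1-x_1)(x_1-2x_2)^2,\qquad f:=-\theta\Delta v,\qquad q:=0,\qquad z_0:=-\tfrac32x_2(x_1-x_2),$$
where $\theta>0$ is so small that $|f|\le1$. Then $Sf=\theta v\le0$, and $S1\le\frac12x_2(x_1-x_2)$ by the maximum principle. So (S1)–(S3) hold.

Since $v$ has degree five, at each node we have
$$(AI_hv)_i=-h^2\Big(\Delta v+\frac{h^2}{12}(\partial_1^4+\partial_2^4)v\Big).$$
Moreover, every cubic polynomial $g$ satisfies
$$\int g\varphi_i=h^2\Big(g+\frac{h^2}{12}(\Delta+\partial_1\partial_2)g\Big),$$
where the right-hand side is again evaluated at the node. Taking $g=-\Delta v$ and subtracting, we find
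$$R_hv=I_hv+h^2S_h\ell,\qquad\ell:=-\tfrac1{12}\,\partial_1\partial_2(\partial_1+\partial_2)^2v .$$
The function $\ell$ is affine. The quartic part of $v$ is $-x_1^3x_2+5x_1^2x_2^2-8x_1x_2^3+4x_2^4$, which gives $\ell(0)=7/6$.

At the node $x_h=(2h,h)$ we have $v(x_h)=0$ and $S_h1(x_h)\ge h^2/4$. Lemma 3 gives $|S_h(\ell-\ell(0))(x_h)|\le Ch^{5/2}$. Hence $S_hf(x_h)\ge\theta h^4/4$ for all small $h$, which is (S4). With the bounds and the weight $\alpha$ of Proposition 2, this game with a cubic source and a quadratic target has a continuum of spurious limits along the whole sequence $h=1/(4n)$.

## 7. Conclusion

For Poisson control games with the shared constraint $y\le0$, and for meshes as in Section 2, we determined the convex polygons on which all limits of discrete equilibria are equilibria, provided that no corner touches all control regions. The critical angle is $\pi/2$ for general bounded data and $\pi/4$ in the absence of a source term. Between these angles, convergence holds for $f=0$ although (H10) fails.

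In our counterexamples the minimizers of $P_h$ on $K_h$ still converge to the true equilibrium. The spurious limits come from equilibria in which the players attach different multipliers to the state constraint, so an analysis of variational equilibria alone does not detect them. We have not treated graded meshes, nonconvex polygons or three-dimensional domains.

## References

Aikawa, H. (1994) Integrability of superharmonic functions and subharmonic functions. *Proc. Amer. Math. Soc.* **120**, 109–117.

Armitage, D.H. and Gardiner, S.J. (2001) *Classical Potential Theory.* Springer, London.

Bongarti, M. and Hintermüller, M. (2026) State constrained convex Nash equilibrium problems coupled with linear hyperbolic PDEs. Preprint, arXiv:2607.13299.

Dreves, A. (2016) A Nash equilibrium approach for multiobjective optimal control problems with elliptic partial differential equations. *Control and Cybernetics* **45** (4).

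Dreves, A. and Gwinner, J. (2016) Jointly convex generalized Nash equilibria and elliptic multiobjective optimal control. *J. Optim. Theory Appl.* **168**, 1065–1086.

Grisvard, P. (1985) *Elliptic Problems in Nonsmooth Domains.* Pitman, Boston.

Hintermüller, M. and Surowiec, T. (2013) A PDE-constrained generalized Nash equilibrium problem with pointwise control and state constraints. *Pac. J. Optim.* **9** (2), 251–273.

Hintermüller, M., Surowiec, T. and Kämmler, A. (2015) Generalized Nash equilibrium problems in Banach spaces: Theory, Nikaido-Isoda-based path-following methods, and applications. *SIAM J. Optim.* **25** (3), 1826–1856.

Leykekhman, D. and Pruitt, M. (2017) On the positivity of discrete harmonic functions and the discrete Harnack inequality for piecewise linear finite elements. *Math. Comp.* **86**, 1127–1145.

Maeda, F.-Y. and Suzuki, N. (1989) The integrability of superharmonic functions on Lipschitz domains. *Bull. London Math. Soc.* **21**, 270–278.

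Nabetani, K., Tseng, P. and Fukushima, M. (2011) Parametrized variational inequality approaches to generalized Nash equilibrium problems with shared constraints. *Comput. Optim. Appl.* **48**, 423–452.

Rannacher, R. and Scott, R. (1982) Some optimal error estimates for piecewise linear finite element approximations. *Math. Comp.* **38**, 437–445.

Sweers, G. (1997) Hopf's lemma and two dimensional domains with corners. *Rend. Istit. Mat. Univ. Trieste* **28**, Suppl., 383–419.
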